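\documentclass[reprint,amsmath,amssymb,prl]{revtex4-1}
\usepackage{bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathbb{E}_{\mathrm c}}
\newcommand{\avg}[1]{\langle #1 \rangle}

\begin{document}

\title{Cross Covariances in Random Neural Networks from One Cavity Unit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dimension of activity in a random recurrent network is set by a four-point function, the mean product of two cross covariances between units. Clark, Abbott, and Litwin-Kumar expressed this function through single-unit quantities, for general single-unit dynamics, by a two-site cavity calculation. Later derivations use two cavity sites, fluctuations of a path integral, or diagrams. Here, we obtain the formulas with one cavity unit. Summing along a row of the covariance matrix gives a linear equation containing an unknown causal kernel, and the symmetry of the matrix eliminates this kernel without our having to compute it. The argument is rigorous on every finite time interval, at any coupling strength. The stationary formulas follow from the usual assumption of stationarity, which we state precisely.
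\end{abstract}

\maketitle

A population of neurons can have far fewer active modes than it has cells. This collective structure is carried by correlations between cells, each of them weak. The simplest setting in which to study it is a nonlinear recurrent network with random couplings, whose single-unit statistics are described by dynamical mean-field theory (DMFT) \cite{scs}.

Clark, Abbott, and Litwin-Kumar \cite{cal} found that these single-unit statistics also determine the size and time course of the cross covariances, and hence the dimension of activity. They followed two cavity units to first order in their interaction and solved self-consistency equations for the moments of their input correlations and interaction kernels. The same four-point function was later obtained from fluctuations about the saddle point of a path integral \cite{cmvl,zpn}. It also follows, through random matrix theory, from an equivalence with a linear network. This equivalence was proposed by Shen and Hu \cite{sh} and derived with two cavity sites by Clark \cite{clark} and with diagrams by Wakhloo \cite{wakhloo}.

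In this Letter, we show that one cavity unit suffices, because symmetry and causality supply the information that the second unit would provide. The proof consists of one identity for a row of the covariance matrix and one symmetry argument. Its inputs are standard estimates of the single-site cavity method \cite{mpv}. Physics derivations take such estimates for granted, and we prove them in the appendices.

Several ingredients are borrowed. Writing the four-point function as a fluctuation of overlaps is the starting point of Ref.~\cite{cmvl}. Deriving linear equations for overlap fluctuations by removing one site is familiar from spin glasses \cite{talagrand,gt}. Rigorous forms of single-site DMFT and of the dynamical cavity method appear in Refs.~\cite{bag,ah,dgpz}. The closing step adapts the Wiener--Hopf uniqueness argument and an iteration used by Lax \cite{lax}. We have not seen this step applied to the present problem.

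\textit{Model \& order parameters.}---Units $i=0,\dots,N-1$ have preactivations $x_i$ and activations $\phi_i=\phi(x_i)$. For $t\ge0$,
\begin{equation}
T[x_i](t)=\eta_i(t),\qquad \eta_i(t)=\sum_jJ_{ij}\phi_j(t),
\label{eq:model}
\end{equation}
where the $J_{ij}$ are independent $\mathcal N(0,g^2/N)$ variables and $T$ is causal and possibly nonlinear. Let $\xi_i$ collect the initial condition of unit $i$ and any private noise. The $\xi_i$ are i.i.d.\ and independent of $\bm J$. We write $\avg{\cdot}$ for the average over them at fixed $\bm J$, and $\E$ for the full average. The letters $a,b$ stand for $x$ or $\phi$, and
\[
C^{ab}_{ij}(t,s)=\avg{a_i(t)b_j(s)}.
\]
A repeated superscript is written once.

Let $a[\eta,\xi]$ be the trajectory of an isolated unit with input $\eta$. The single-site process of DMFT is $a=a[\eta,\xi]$, where $\eta$ is centered, Gaussian, and independent of $\xi$, with covariance $g^2C^\phi$. Its order parameters are
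\[
C^{ab}(t,s)=\E[a(t)b(s)],\qquad S^a(t,s)=\E\frac{\delta a(t)}{\delta\eta(s)}.
\]
As in Ref.~\cite{cal}, we regard this problem as solved, with $C^{ab}$ locally bounded. We make the setting of that work precise as follows.

(H1) \textit{Smooth units.} On each finite time window, $a[\eta,\xi](t)$ is a four times continuously differentiable function of the integrable input $\eta$ before time $t$. Its functional derivatives of orders one to four are bounded by a constant $L$, and each moment of $a[0,\xi](t)$ is bounded.

(H2) \textit{Zero mean.} The single-site process has $\E a(t)=0$.

(H3) \textit{Single-site stationarity.} $C^{ab}$ is bounded. As $t\to\infty$, $C^{ab}(t,t+\tau)$ tends to an integrable function $C^{ab}(\tau)$, and $S^a(t,t-\tau)$ tends to $S^a(\tau)$ in $L^1(d\tau)$. Finally, $g\max_\omega|S^\phi(\omega)|<1$, which says exactly that $M$ below is finite.

Conditions (H1) and (H2) hold, for example, when $T[x]=\partial_tx+f(x)$, the functions $f$ and $\phi$ are odd and smooth with bounded derivatives, and $x_i(0)$ is a centered Gaussian. This includes the model of Ref.~\cite{scs} at every $g$. We use $f(\omega)=\int d\tau\,e^{-i\omega\tau}f(\tau)$, which removes the factors of $2\pi$ found in Ref.~\cite{cal}.

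\textbf{Theorem.} \textit{Under \textup{(H1)--(H3)}, for $i\ne j$, the limit}
\[
\psi^a(\bm\tau)=\lim_{t\to\infty}\lim_{N\to\infty}N\E\big[C^a_{ij}(t,t+\tau_1)C^a_{ij}(t,t+\tau_2)\big]
\]
\textit{exists, and}
\begin{align}
\psi^\phi(\bm\omega)&=\big(M(\bm\omega)-1\big)C^\phi(\omega_1)C^\phi(\omega_2),\label{eq:phi}\\
\psi^x(\bm\omega)&=|U^x(\bm\omega)|^2C^\phi(\omega_1)C^\phi(\omega_2)\nonumber\\
&\quad+2\,\mathrm{Re}\big[U^x(\bm\omega)C^{x\phi}(\omega_1)C^{x\phi}(\omega_2)\big],\label{eq:x}
\end{align}
\textit{where $M(\bm\omega)=|1-g^2S^\phi(\omega_1)S^\phi(\omega_2)|^{-2}$ and}
\begin{equation}
U^a(\bm\omega)=\frac{g^2S^a(\omega_1)S^a(\omega_2)}{1-g^2S^\phi(\omega_1)S^\phi(\omega_2)}.
\label{eq:U}
\end{equation}
\textit{Suppose also that the cross covariances relax to their stationary, time-averaged values $C^a_{ij}(\tau)$ in a time that does not grow with $N$, that is,}
\begin{equation}
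\lim_{t\to\infty}\limsup_{N\to\infty}N\E\big[\big(C^a_{ij}(t,t+\tau)-C^a_{ij}(\tau)\big)^2\big]=0.
\label{eq:relax}
\end{equation}
\textit{Then $N\E[C^a_{ij}(\tau_1)C^a_{ij}(\tau_2)]\to\psi^a(\bm\tau)$.}

Equations~\ref{eq:phi} and \ref{eq:x} are the main result of Ref.~\cite{cal}. Conditions (H3) and Eq.~\ref{eq:relax} express its assumption of stationarity, and we do not prove them for any chaotic model. Equation~\ref{eq:relax} serves only to exchange the two limits. Reference~\cite{cal} makes this exchange implicitly, by expanding trajectories in $N^{-1/2}$ before averaging over time, and Ref.~\cite{clark} explicitly assumes commuting limits.

The theorem is the late-time form of a statement that needs only (H1) and (H2). Fix a finite window and let $\bm t=(t_1,t_2)$ be a pair of times in it. Kernels $A(\bm t,\bm s)$ act on functions, and multiply, by integration. Call a kernel \textit{causal} if it is bounded uniformly in $N$ and vanishes unless $s_1\le t_1$ and $s_2\le t_2$. Time ordering then gives $\int d\bm s\,|A^n(\bm t,\bm s)|\le c^n/n!$, so $1-A$ is invertible. Define the causal kernels
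\[
\kappa^a(\bm t,\bm s)=g^2S^a(t_1,s_1)S^a(t_2,s_2),\quad U^a=\kappa^a(1-\kappa^\phi)^{-1}.
\]
From two independent copies of the single-site process, form
\begin{align}
Z^a(\bm t)&=a^{(1)}(t_1)\,a^{(2)}(t_2),\nonumber\\
Y^a&=Z^a+U^aZ^\phi=Z^a+\kappa^aY^\phi.\label{eq:Y}
\end{align}
Let $(X,X')$ denote the kernel $\E[X(\bm t)X'(\bm s)]$, and let $\simeq$ mean equality up to an error that vanishes uniformly on the window as $N\to\infty$. We shall prove that, for $i\neq j$,
\begin{equation}
N\E\big[C^{ab}_{ij}(t_1,s_1)C^{ab}_{ij}(t_2,s_2)\big]\simeq(Y^a,Y^b)-(Z^a,Z^b).
\label{eq:finite}
\end{equation}
Taking late times and Fourier transforming then gives the theorem (Appendix C).

\textit{One cavity unit.}---Write $X=O(\epsilon)$ if every moment of $|X|/\epsilon$ is bounded, uniformly in $N$ and in the times in the window. Vectors carry the Euclidean norm and matrices the operator norm. Such bounds can be multiplied, integrated over time, and conditionally averaged.

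Run the network twice, with the same $\bm J$ and independent $\xi$'s. For runs $\alpha,\beta\in\{1,2\}$, define the overlaps
\[
Q^a_{\alpha\beta}(\bm t)=\frac1N\sum_ia_i^{(\alpha)}(t_1)a_i^{(\beta)}(t_2).
\]
A product of two averages $\avg{\cdot}$ is one average over both runs. Since the units are exchangeable,
\begin{align}
\Psi^{ab}(\bm t,\bm s)&:=\sum_j\E\big[C^{ab}_{0j}(t_1,s_1)C^{ab}_{0j}(t_2,s_2)\big]\nonumber\\
&=N\E\big[Q^a_{12}(\bm t)Q^b_{12}(\bm s)\big].\label{eq:Psi}
\end{align}
The second form displays the symmetry $\Psi^{ab}(\bm t,\bm s)=\Psi^{ba}(\bm s,\bm t)$. We now evaluate the first.

Delete unit $0$ and call the remaining network the reservoir. Let $\bm a=(a_j)_{j\ne0}$, let $\tilde{\bm a}$ be its value after the deletion, and let $\tilde Q$ be the overlaps of $\tilde{\bm a}$, still normalized by $N$. The incoming couplings $w_j=J_{0j}$, the outgoing couplings $v_j=J_{j0}$, and the reservoir are independent. Driven by the unperturbed reservoir, unit $0$ would follow $\tilde a_0=a[\bm w\cdot\tilde{\bm\phi},\xi_0]$. To first order, it would shift the reservoir by
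\begin{equation}
\delta\bm a(t)=\int_0^tdu\,\bm R^a(t,u)\,\bm v\,\tilde\phi_0(u),
\label{eq:delta}
\end{equation}
where $\bm R^a$ is the response matrix of the reservoir. Both $\tilde a_0$ and $\bm R^a$ are $O(1)$, and the usual cavity estimates hold (Appendices A and B):
\begin{gather}
a_0-\tilde a_0=O(N^{-\frac12}),\quad \bm a-\tilde{\bm a}-\delta\bm a=O(N^{-\frac12}),\label{eq:cav}\\
Q^a_{\alpha\beta}=\tilde Q^a_{\alpha\beta}+O(N^{-1})=\delta_{\alpha\beta}C^a+O(N^{-\frac12}).\label{eq:Q}
\end{gather}
Given both runs of the reservoir, the two inputs $\bm w\cdot\tilde{\bm\phi}^{(\alpha)}$ are exactly Gaussian, with covariance $g^2\tilde Q^\phi_{\alpha\beta}$. Let $\Ec$ average over $\bm w$ and the two copies of $\xi_0$, and put $\tilde Z^a(\bm t)=\tilde a_0^{(1)}(t_1)\tilde a_0^{(2)}(t_2)$. Expanding in the input covariance gives (Appendix B)
\begin{align}
\Ec\tilde Z^a&=\kappa^a\tilde Q^\phi_{12}+O(N^{-1}),\label{eq:mean}\\
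\Ec\big[\tilde Z^a(\bm t)\tilde Z^b(\bm s)\big]&=(Z^a,Z^b)+O(N^{-\frac12}).\label{eq:second}
\end{align}

By Eqs.~\ref{eq:cav} and \ref{eq:second}, the term $j=0$ of Eq.~\ref{eq:Psi} tends to $(Z^a,Z^b)$. The rest of the row is the vector
\[
\avg{a_0(t)\bm b(s)}=\underbrace{\avg{\tilde a_0(t)\tilde{\bm b}(s)}}_{\bm p}+\underbrace{\avg{\tilde a_0(t)\delta\bm b(s)}}_{\bm q}+\bm r.
\]
Here $\bm r=\avg{\varepsilon\bm b}+O(N^{-1/2})$, with $\varepsilon=a_0-\tilde a_0$. It vanishes in mean square, because
\[
\E|\avg{\varepsilon\bm b}|^2=\E\big[\varepsilon^{(1)}\varepsilon^{(2)}\,\bm b^{(1)}\!\cdot\bm b^{(2)}\big]=O(N^{-1})\,O(N^{\frac12})
\]
by Eqs.~\ref{eq:cav} and \ref{eq:Q}. We need the inner product of the rows at $(t_1,s_1)$ and $(t_2,s_2)$. The cross terms average to zero, since $\bm q$ is linear in $\bm v$ and $\bm p$ does not involve $\bm v$. By Eqs.~\ref{eq:mean} and \ref{eq:Q},
\[
\E[\bm p_1\cdot\bm p_2]=N\E\big[\tilde Z^a(\bm t)\tilde Q^b_{12}(\bm s)\big]\simeq\kappa^a\Psi^{\phi b}.
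\]
Averaging over $\bm v$ and then using Eq.~\ref{eq:second},
\begin{gather*}
\E[\bm q_1\cdot\bm q_2]\simeq(Z^a,K^bZ^\phi),\\
K^b(\bm s,\bm u)=\frac{g^2}{N}\,\E\,\mathrm{tr}\big[\bm R^{b(1)}(s_1,u_1)^{\!\top}\bm R^{b(2)}(s_2,u_2)\big].
\end{gather*}
These expressions are bounded, so $\bm p$ and $\bm q$ are bounded in mean square and $\bm r$ can be dropped. Altogether,
\begin{equation}
\Psi^{ab}\simeq\kappa^a\Psi^{\phi b}+(Z^a,\;Z^b+K^bZ^\phi).
\label{eq:row}
\end{equation}
All we shall use about $K^b$ is that it is causal.

\textit{Symmetry and causality.}---To see why this is enough, read Eq.~\ref{eq:row} formally in Fourier space for $a=b=\phi$. After multiplication by $1-\kappa$, it becomes
\[
|1-\kappa|^2\,\Psi=(1-\kappa)(1+K)\,C(\omega_1)C(\omega_2).
\]
Symmetry makes the left side real. Thus $(1-\kappa)(1+K)-1$ is the transform of a function that is both even and causal, so it is zero. This is Eq.~\ref{eq:phi}.

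The proof carries out the same step in the time domain. Solving Eq.~\ref{eq:row} for $a=\phi$ and substituting back gives $\Psi^{ab}\simeq(Y^a,Z^b+K^bZ^\phi)$. By Eq.~\ref{eq:Y}, this is
\begin{equation}
\Psi^{ab}\simeq(Y^a,Y^b)+(Y^a,V^bY^\phi),
\label{eq:solved}
\end{equation}
where $V^b=K^b(1-\kappa^\phi)-\kappa^b$ is causal. The symmetry of $\Psi$ now reads
\begin{equation}
(Y^a,V^bY^\phi)\simeq(V^aY^\phi,Y^b).
\label{eq:sym}
\end{equation}

First take $a=b=\phi$ and drop the superscript. Causal kernels may be applied to either argument of Eq.~\ref{eq:sym}, so factors of $V$ can be moved across one at a time. For each fixed $n$, this gives $(V^nY,V^nY)\simeq(Y,V^{2n}Y)$. Define
\[
e_n=\limsup_{N\to\infty}\,\sup_{\bm t}\big(\E[(V^nY)(\bm t)^2]\big)^{1/2}.
\]
The Cauchy--Schwarz inequality gives $e_n^2\le e_0e_{2n}$, and causality gives $e_n\le e_0c^n/n!$. By induction along $n=1,2,4,\dots$,
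\[
e_1^n\le e_0^{n-1}e_n\le(ce_0)^n/n!,
\]
which forces $e_1=0$.

Now take $a=\phi$ and any $b$. The right side of Eq.~\ref{eq:sym} vanishes because $e_1=0$, so $(Y^\phi,V^bY^\phi)\simeq0$. Applying $V^b$ to the first argument shows that $V^bY^\phi$ vanishes in mean square. Equation~\ref{eq:solved} therefore reduces to
\begin{equation}
\Psi^{ab}\simeq(Y^a,Y^b).
\label{eq:done}
\end{equation}
Subtracting the term $j=0$ leaves $N-1$ equal terms and proves Eq.~\ref{eq:finite}.

\textit{Effective dimension.}---The participation ratio of the equal-time covariance matrix $\bm C^a$ is $(\mathrm{tr}\,\bm C^a)^2/(N\,\mathrm{tr}[(\bm C^a)^2])$. Equation~\ref{eq:Q} gives the mean of its numerator, and Eq.~\ref{eq:done} gives the mean of its denominator. At large $N$ and late times, the ratio of these means is
\[
\mathrm{PR}^a=\frac{C^a(0)^2}{C^a(0)^2+\psi^a(0,0)},
\]
the expression evaluated for the chaotic network in Ref.~\cite{cal}.

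\textit{Discussion.}---We have derived both four-point functions from a single row of the covariance matrix. The two-site method rests on two properties of time averages at fixed couplings: joint Gaussianity of the two cavity fields through order $N^{-1/2}$, and their decoupling from the interaction kernel \cite{cal,clark}. Here the only Gaussian average over inputs is exact, and there is no interaction kernel between cavity units. The proof also avoids the self-consistency equation for products of responses \cite{cal}, the inversion of a Hessian \cite{cmvl}, and the resolvent moments needed to pass from linear equivalence to $\psi^a$. It treats $x$ and $\phi$ together, and Eq.~\ref{eq:finite} covers transients as well.

The proof never uses the relation between $x$ and $\phi$, so $x$ may be replaced by any single-unit observable obeying (H1) and (H2). The residual $\Delta=\phi-S^\phi\eta$ of Refs.~\cite{sh,clark} has $S^\Delta=0$. Equation~\ref{eq:finite} then shows that its cross covariances are $o(N^{-1/2})$ in root mean square. This is the suppression behind linear equivalence, although without the rate $N^{-1}$ obtained in Ref.~\cite{clark}.

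We have not treated the extension in Ref.~\cite{cal} to partially symmetric couplings, for which $\bm v$ and $\bm w$ are dependent. Establishing Eq.~\ref{eq:relax} in a chaotic network would require estimates that are uniform in time, which ours are not.

\appendix

\textit{Appendix A: Removing one unit.}---By (H1), Picard iteration gives a unique solution of Eq.~\ref{eq:model}. Suppose trial inputs $\hat{\bm\eta}$ to all units satisfy $\hat{\bm\eta}=\bm J\phi[\hat{\bm\eta}]+\bm d$, with defect $\bm d$. Then $y(t)=\int_0^t|\bm\eta-\hat{\bm\eta}|$ obeys $y'\le|\bm d|+L\|\bm J\|y$, so
\begin{equation}
\big|a[\bm\eta](t)-a[\hat{\bm\eta}](t)\big|\le Le^{L\|\bm J\|t}\int_0^t|\bm d|.
\label{eq:stab}
\end{equation}
The prefactor is $O(1)$, since $\Pr[\|\bm J\|>g(2+r)]\le e^{-Nr^2/2}$ for $r>0$ \cite{ds}. The same estimate holds for the reservoir, whose coupling matrix we call $\tilde{\bm J}$. Taking zero trial inputs there gives $\tilde{\bm a}=O(N^{1/2})$. By independence, $\bm w\cdot\tilde{\bm\phi}=O(1)$, and so $\tilde a_0=O(1)$.

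Let $\bm G^a(t,u)$ be the diagonal matrix of the single-unit derivatives $\delta a_j(t)/\delta\eta_j(u)$ along the reservoir trajectory. The response matrix is $\bm R^a=\sum_{n\ge0}\bm G^a(\tilde{\bm J}\bm G^\phi)^n$, where products include time integrals. Its norm is at most $Le^{L\|\bm J\|t}=O(1)$. The input shift $\bm h=\bm v\tilde\phi_0+\tilde{\bm J}\delta\bm\phi$ satisfies $\bm G^a\bm h=\delta\bm a$.

Both $\bm h(t)$ and $\delta\bm a(t)$ have the form $\bm B\bm v$, where $\bm B=O(1)$ does not involve $\bm v$. If $\bm z$ does not involve $\bm v$ either, then $\bm z\cdot\bm B\bm v$ is conditionally a centered Gaussian with standard deviation at most $g|\bm z|\|\bm B\|N^{-1/2}$. Hence
\begin{equation}
h_j,\ \bm w\cdot\delta\bm\phi=O(N^{-\frac12}),\qquad\tilde{\bm a}^{(\alpha)}\!\cdot\delta\bm a^{(\beta)}=O(1).
\label{eq:proj}
\end{equation}
By Taylor's theorem, $a[\tilde{\bm\eta}+\bm h]=\tilde{\bm a}+\delta\bm a+\bm\rho^a$, where each entry of $\bm\rho^a$ is $O(N^{-1})$. Thus $\bm\rho^a=O(N^{-1/2})$.

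In the full network, try the input $\bm w\cdot\tilde{\bm\phi}$ at unit $0$ and $\tilde{\bm\eta}+\bm h$ elsewhere. The defects are, respectively,
\[
-J_{00}\tilde\phi_0-\bm w\cdot(\delta\bm\phi+\bm\rho^\phi)\quad\text{and}\quad-\tilde{\bm J}\bm\rho^\phi.
\]
Both are $O(N^{-1/2})$, so Eq.~\ref{eq:stab} gives Eq.~\ref{eq:cav}. Inserting Eq.~\ref{eq:cav} into the overlaps and using Eq.~\ref{eq:proj} gives $N(Q-\tilde Q)=O(1)$, the first part of Eq.~\ref{eq:Q}.

\textit{Appendix B: Single-site averages.}---We first show that each overlap $Q$ concentrates. Reveal the units one at a time, together with their $\xi$'s and the couplings among the units revealed so far. The overlap with unit $k$ deleted does not depend on what is revealed at step $k$, and it differs from $Q$ by $O(N^{-1})$. The martingale increments $d_k$ of $Q$ are therefore $O(N^{-1})$. Burkholder's inequality \cite{burk}, in the form $\|\sum_kd_k\|_p^2\le c_p\sum_k\|d_k\|_p^2$ for $p\ge2$, gives
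\begin{equation}
Q-\E Q=O(N^{-\frac12}).
\label{eq:conc}
\end{equation}

Next fix the reservoir and put $\Theta_{\alpha\beta}=\tilde Q^\phi_{\alpha\beta}-\delta_{\alpha\beta}C^\phi$. For $0\le\lambda\le1$, let $\E_\lambda$ average over two isolated units with independent $\xi$'s and centered Gaussian inputs of covariance $g^2(\delta_{\alpha\beta}C^\phi+\lambda\Theta_{\alpha\beta})$. Then $\lambda=0$ gives two independent single-site processes, and $\lambda=1$ gives $\Ec$. Price's theorem \cite{price} states that $\partial_\lambda\E_\lambda F=\E_\lambda\mathcal DF$, where
\[
\mathcal D=\frac{g^2}{2}\sum_{\alpha\beta}\int d\bm u\,\Theta_{\alpha\beta}(\bm u)\frac{\delta^2}{\delta\eta^{(\alpha)}(u_1)\delta\eta^{(\beta)}(u_2)}.
\]
It holds also for degenerate covariances: write the input as $\sqrt{1-\lambda}\,\eta+\sqrt\lambda\,\eta'$, with independent processes for the two endpoints, and integrate by parts. We apply it to products $F$ of at most four activities. By (H1), the $\E_\lambda$ averages of their derivatives through order four are bounded by a single $O(1)$ variable, uniformly in $\lambda$.

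Let $m(r)$ be the supremum of $|\E Q^a_{\alpha\beta}-\delta_{\alpha\beta}C^a|$ over $a,\alpha,\beta$ and times up to $r$. Take $F=a^{(\alpha)}(t_1)a^{(\beta)}(t_2)$ with $t_1,t_2\le r$. Exchangeability and Eq.~\ref{eq:cav} give $\E Q^a_{\alpha\beta}=\E[\E_1F]+O(N^{-1/2})$, while (H2) gives $\E_0F=\delta_{\alpha\beta}C^a$. Only times up to $r$ enter $\mathcal DF$, and $|\Theta(\bm u)|\le m(\max(u_1,u_2))+O(N^{-1/2})$ by Eq.~\ref{eq:conc}. Integrating Price's identity over $\lambda$ therefore yields
\[
m(r)\le cN^{-\frac12}+c\int_0^rdu\,m(u).
\]
Gr\"onwall's inequality gives $m=O(N^{-1/2})$. With Eq.~\ref{eq:conc}, this completes Eq.~\ref{eq:Q} and shows that $\Theta=O(N^{-1/2})$.

Applying Price's identity twice now gives
\[
\Ec F=\E_0F+\E_0\mathcal DF+O(N^{-1}),
\]
where the middle term is $O(N^{-1/2})$. A product of four activities yields Eq.~\ref{eq:second}. For $F=a^{(1)}(t_1)a^{(2)}(t_2)$, (H2) removes $\E_0F$ and the terms of $\E_0\mathcal DF$ with $\alpha=\beta$. The other two terms sum to $\kappa^a\tilde Q^\phi_{12}$, which is Eq.~\ref{eq:mean}.

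\textit{Appendix C: Late times.}---Kernels in one time variable act on bounded functions on $[0,\infty)$, with norm $\|A\|=\sup_t\int ds\,|A(t,s)|$. By (H1) and (H3), $\|S^a\|<\infty$. We have
\[
U^a(\bm t,\bm s)=\sum_{n\ge0}A_n(t_1,s_1)A_n(t_2,s_2),
\]
where $A_n=gS^a(gS^\phi)^n$. By (H3) and dominated convergence, any product of response kernels, evaluated at $(t,t-\tau)$, tends in $L^1(d\tau)$ to the corresponding convolution of stationary responses.

To sum the series, we show that $\|A_n\|$ decays geometrically. For integrable $f$, the spectral radius formula states that $\|f^{*k}\|_1^{1/k}\to\max_\omega|f(\omega)|$ \cite{rudin}. Hence there are $k$ and $t_0$ such that $B=(gS^\phi)^k$ obeys $\int ds\,|B(t,s)|\le1/2$ for $t\ge t_0$. Splitting time at $t_0$ makes $B$ block triangular. The early block has spectral radius zero by time ordering, and the late block has norm at most $1/2$. So $B$ has spectral radius at most $1/2$, which gives the decay. Consequently, as $t_1=t_2\to\infty$, $U^a(\bm t,\bm t-\bm\tau)$ converges in $L^1(d\bm\tau)$ to the function whose transform is Eq.~\ref{eq:U}.

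For $a=b$, the right side of Eq.~\ref{eq:finite} is
\[
(U^aZ^\phi,U^aZ^\phi)+(Z^a,U^aZ^\phi)+(U^aZ^\phi,Z^a).
\]
The kernels $(Z^a,Z^b)=C^{ab}(t_1,s_1)C^{ab}(t_2,s_2)$ are bounded and converge at fixed lags. Each of the three terms therefore converges at $\bm s=\bm t+\bm\tau$, and the transform of the limit is
\begin{multline*}
\psi^a(\bm\omega)=|U^a(\bm\omega)|^2C^\phi(\omega_1)C^\phi(\omega_2)\\
+2\,\mathrm{Re}\big[U^a(\bm\omega)C^{a\phi}(\omega_1)C^{a\phi}(\omega_2)\big].
\end{multline*}
For $a=x$, this is Eq.~\ref{eq:x}. For $a=\phi$, it is Eq.~\ref{eq:phi}, since $|1+U^\phi|^2=M$. The last assertion of the theorem follows from Eq.~\ref{eq:relax} by the Cauchy--Schwarz inequality.

\begin{thebibliography}{99}
\bibitem{scs} H. Sompolinsky, A. Crisanti, and H. J. Sommers, Chaos in random neural networks, Phys. Rev. Lett. \textbf{61}, 259 (1988).
\bibitem{cal} D. G. Clark, L. F. Abbott, and A. Litwin-Kumar, Dimension of activity in random neural networks, Phys. Rev. Lett. \textbf{131}, 118401 (2023); arXiv:2207.12373.
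\bibitem{cmvl} D. G. Clark, O. Marschall, A. van Meegen, and A. Litwin-Kumar, Connectivity structure and dynamics of nonlinear recurrent neural networks, arXiv:2409.01969.
\bibitem{zpn} Z. Zhao, M. J. Pasek, and I. M. Nemenman, Random neural networks match observed dimensionality of neural population recordings and motivate stronger experimental tests, arXiv:2605.26551.
\bibitem{sh} X. Shen and Y. Hu, Covariance spectrum in nonlinear recurrent neural networks, arXiv:2508.05288.
\bibitem{clark} D. G. Clark, Linear equivalence of nonlinear recurrent neural networks, arXiv:2604.23489.
\bibitem{wakhloo} A. J. Wakhloo, as described in Sec.~I of Ref.~\cite{clark} (Ref.~24 there).
\bibitem{mpv} M. M\'ezard, G. Parisi, and M. A. Virasoro, \textit{Spin Glass Theory and Beyond} (World Scientific, 1987).
\bibitem{talagrand} M. Talagrand, \textit{Mean Field Models for Spin Glasses}, Vol.~I (Springer, 2011), Ch.~1.
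\bibitem{gt} F. Guerra and F. L. Toninelli, Central limit theorem for fluctuations in the high temperature region of the Sherrington-Kirkpatrick spin glass model, arXiv:cond-mat/0201092.
\bibitem{bag} G. Ben Arous and A. Guionnet, Large deviations for Langevin spin glass dynamics, Probab. Theory Relat. Fields \textbf{102}, 455 (1995).
\bibitem{ah} M. Arnese and K. Hu, Quantitative propagation of chaos and universality for asymmetric Langevin spin glass dynamics, arXiv:2604.05234.
\bibitem{dgpz} Y. Dandi, D. Gamarnik, F. Pernice, and L. Zdeborov\'a, Rigorous asymptotics for first-order algorithms through the dynamical cavity method, arXiv:2603.14573.
\bibitem{lax} P. D. Lax, Symmetrizable linear transformations, Commun. Pure Appl. Math. \textbf{7}, 633 (1954).
\bibitem{ds} K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in \textit{Handbook of the Geometry of Banach Spaces}, Vol.~1 (North-Holland, 2001).
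\bibitem{burk} D. L. Burkholder, Distribution function inequalities for martingales, Ann. Probab. \textbf{1}, 19 (1973).
\bibitem{price} R. Price, A useful theorem for nonlinear devices having Gaussian inputs, IRE Trans. Inf. Theory \textbf{4}, 69 (1958).
\bibitem{rudin} W. Rudin, \textit{Fourier Analysis on Groups} (Interscience, 1962).
\end{thebibliography}

\end{document}
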